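# Optimal Regret Exponents for Cost-Aware Bayesian Optimization via Analytic Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how much cheap evaluations can help in Bayesian optimization (BO) with known, location-dependent costs. For a budget $\Lambda$, Paria et al. (2020) bounded the cost-weighted regret of their algorithm CostIDS by roughly $\sqrt{\Lambda\lambda_{\max}}$, and suggested that informative cheap evaluations could allow much faster rates. We find the exact exponents of the Bayes-optimal cumulative and simple regret, in every dimension, when the cost ratio is a power of the budget. For a broad class of smooth stationary priors, the kernel enters only through its radius of analyticity, and the cost enters through an obstacle problem in complex space. For the squared exponential kernel the optimal regret is $\sqrt{\Lambda\lambda_{\min}}$ up to subpolynomial factors, as if every point had the lowest price. For non-analytic kernels, including Matérn, no policy improves polynomially on $\sqrt{\Lambda\lambda_{\max}}$. A randomized form of information directed sampling attains the optimal cumulative exponent without knowing the budget. CostIDS itself never obtains a polynomial improvement.

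**Keywords:** Bayesian Optimization, Evaluation Costs, Regret Bounds, Potential Theory

## 1. Introduction

The price of an experiment often varies by orders of magnitude across a search space. In hyperparameter tuning, short training runs are nearly free, while the best configuration may be affordable only a few times. A Gaussian process (GP) prior links cheap points to expensive ones, so one may hope to do most of the learning where it costs least.

Paria et al. (2020) formalized this setting. Evaluating $x$ costs $\lambda(x)$, and regret is measured against the total cost $\Lambda$. Up to information gain factors, they bound the cost-weighted cumulative regret of CostIDS by $\sqrt{\Lambda\lambda_{\max}}$ and its simple regret by $\sqrt{\lambda_{\max}/\Lambda}$. These bounds charge every evaluation the highest price. They leave open when cheap evaluations improve the rate, by how much, and with which algorithm.

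A bounded cost ratio changes the number of affordable evaluations only by a constant factor. We therefore let $\lambda_{\max}/\lambda_{\min}$ grow as a power of the budget.

**Our Contributions.** We prove matching upper and lower bounds on the regret exponents for every continuous profile of the logarithmic cost (Theorem 4). Up to subpolynomial factors, the optimal expected regrets are as follows.

| Kernel | Cumulative regret | Simple regret |
|---|---|---|
| Squared exponential | $\sqrt{\Lambda\lambda_{\min}}$ | $(\lambda_{\min}/\Lambda)(\lambda_{\max}/\Lambda)^{2/d}$ |
| Rational quadratic | given by an obstacle problem | given by an obstacle problem |
| Smooth, not analytic | $\sqrt{\Lambda\lambda_{\max}}$ | $(\lambda_{\max}/\Lambda)^{1+2/d}$ |

The last row is also a lower bound for Matérn kernels with smoothness greater than 2. We solve the obstacle problem explicitly for exponentially growing training costs (Proposition 7). We also show that any policy with regret $T^{1/2+o(1)}$ in the number of steps $T$ does no better than the last row, whatever the kernel (Theorem 6). This includes CostIDS.

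**Advantages and Limitations.** Our policies need no budget, tuning parameter or entropy computation. Our lower bounds hold even for policies that know the budget. The results concern exponents: the kernel and domain stay fixed, and the subpolynomial factors may be large. For Matérn kernels we prove only lower bounds.

## 2. Related Work

Cost-aware acquisition functions include expected improvement per unit cost (Snoek et al., 2012), cost cooling (Lee et al., 2020) and budgeted lookahead (Astudillo et al., 2021). The Gittins index of Xie et al. (2024) is optimal for independent values, where one point says nothing about another. Kandasamy et al. (2017) analyze cheap approximations of the objective in the multi-fidelity model.

With uniform costs, Scarlett (2018) proved nearly matching $\sqrt T$ bounds in one dimension. Iwazaki (2025) and Takeno and Iwazaki (2026) obtained high-probability $\tilde O(\sqrt T)$ bounds in any dimension. Our cumulative lower bound uses a tension between dispersing and concentrating the queries that is familiar from dynamic pricing (Keskin and Zeevi, 2014).

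Information directed sampling (IDS) is due to Russo and Van Roy (2014). Kirschner and Krause (2018) applied it to heteroscedastic noise, a close relative of variable costs. The near-greedy property in Proposition 1 appears in Kirschner et al. (2021).

Potential theory is known to govern the extrapolation of analytic functions from inexact data (Demanet and Townsend, 2019; Batenkov et al., 2019; Trefethen, 2020) and optimal polynomial designs (Bloom et al., 2010). Yarotsky (2013) studied the effect of analyticity on noiseless expected improvement. Our test functions follow the approximation method of Demailly (1992). We are not aware of earlier work deriving optimal regret exponents under location-dependent costs from these tools.

## 3. Background

**Gaussian Processes.** Let $\mathcal X\subset\mathbb R^d$ be a compact box with nonempty interior, and let $f\sim\mathcal{GP}(0,\kappa)$. Evaluating $x_t$ costs $\lambda(x_t)$ and returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. We write $\mathbb E_t,\mu_t,\sigma_t^2$ for the posterior expectation, mean and variance given the first $t-1$ observations. Let $x^*$ maximize $f$ and $\hat x_t$ maximize $\mu_t$. Put
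$$\Delta(x)=f(x^*)-f(x),\qquad \Delta_t=\mathbb E_t\Delta,\qquad G_t=\max_x\frac{\sigma_t^2(x)}{\lambda(x)}.$$
Appendix A collects the facts we use about GPs.

**CostIDS.** Let $\mathcal U_t=\max_x(\mu_t(x)+\sqrt{\beta_t}\sigma_t(x))$ with $\beta_t=O(\log t)$, and let $\mathcal R_t=(\mathcal U_t-\mu_t)^2/\sigma_t^2$. CostIDS minimizes $\lambda\mathcal R_t$ subject to $\mathcal R_t\le\rho\min\mathcal R_t$, for a fixed $\rho>1$.

**Plurisubharmonic Functions.** A continuous real function on an open subset of $\mathbb C^d$ is *plurisubharmonic* (psh) if its restriction to every complex line is subharmonic. An example is $\max\{\log|h|,-1\}$ with $h$ holomorphic.

## 4. Budget-Free Policies

**Randomized cost-aware IDS.** Write $\pi(g)=\int g\,d\pi$. For cumulative regret, we draw $x_t$ from
$$\pi_t\in\operatorname*{argmin}_{\pi}\ \frac{\pi(\lambda\Delta_t)^2}{\pi(\lambda)\,\pi(\sigma_t^2)},\tag{1}$$
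where $\pi$ ranges over distributions on $\mathcal X$. At a point mass the ratio is $\lambda\Delta_t^2/\sigma_t^2$. Thus (1) differs from CostIDS in using the exact posterior gap, allowing randomization, and having no constraint.

**Proposition 1** *The distribution (1) satisfies*
$$\pi_t(\lambda\Delta_t)\le\min\Big\{2\Delta_t(\hat x_t)\,\pi_t(\lambda),\ \ \frac{4\max_x\Delta_t(x)}{G_t}\,\pi_t(\sigma_t^2)\Big\}.$$

**Variance per cost (VPC).** When only a final recommendation is needed, we evaluate a maximizer of $\sigma_t^2/\lambda$ at each step and recommend the maximizer of the posterior mean.

**Explore then verify (ETV).** Simple regret counts only evaluated points. ETV runs stages $j=0,1,\dots$ with $\Lambda_j=2^j\lambda_{\max}$, each starting again from the prior.

1. Run VPC until its next evaluation would take the stage's cost above $\Lambda_j$. Freeze the resulting posterior $\mathbb E_t$.
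2. Start with $A=\{\hat x_t\}$. Until the total cost of $A$ exceeds $\Lambda_j$, add a maximizer of $\mathbb E_t[(f(x)-\max_Af)_+]/\lambda(x)$.
3. Evaluate the points of $A$.

## 5. Regret Bounds

**Assumption 1 (Kernel)** *We have $\kappa(x,x')=\int e^{i\xi\cdot(x-x')}p(\xi)\,d\xi$, where $p$ is an even probability density. It is bounded away from zero on compact sets and has a finite moment of some order greater than 4. The following limit exists:*
$$\tau=\lim_{|\xi|\to\infty}\frac{-\log p(\xi)}{2|\xi|}\in[0,\infty].$$

We call $\kappa$ *smooth* if all moments of $p$ are finite, and *analytic* if $\tau>0$. Analytic kernels are smooth. The squared exponential kernel has $\tau=\infty$. The rational quadratic kernel $(1+|x-x'|^2/\ell^2)^{-\alpha}$ has $\tau=\ell/2$. Matérn kernels of smoothness greater than 2 have $\tau=0$. Separate lengthscales for the coordinates are covered by rescaling the box.

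**Assumption 2 (Costs)** *We have $\lambda(x)=L^{c(x)}$ and $\Lambda=L^b$, where $b>0$ and $c$ is continuous with minimum 0 and maximum 1.*

Thus $\lambda_{\min}=1$ and $\lambda_{\max}=L$. We let $L\to\infty$ with everything else fixed.

**Definition 2 (Regrets)** *Let $t_\Lambda$ be the largest $t$ with $\sum_{i\le t}\lambda(x_i)\le\Lambda$. Following Paria et al. (2020), set*
$$R_\Lambda=\sum_{t\le t_\Lambda}\lambda(x_t)\Delta(x_t),\qquad s_\Lambda=\min_{t\le t_\Lambda}\Delta(x_t).$$
*Also set $\hat s_\Lambda=\Delta(\hat x)$, where $\hat x$ is the point recommended after $t_\Lambda$ observations.*

**Definition 3 (Envelope)** *Let $r\ge0$. For $0<\tau<\infty$, put $\Omega_\tau=\{z\in\mathbb C^d:|\operatorname{Im}z|<\tau\}$ and define, for $x\in\mathcal X$,*
$$u_r(x)=\sup\{v(x):\ v\text{ is psh on }\Omega_\tau,\ \ v\le0\text{ on }\Omega_\tau,\ \ v\le c-r\text{ on }\mathcal X\}.\tag{2}$$
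*Set $u_r=\min\{0,c-r\}$ if $\tau=0$, and $u_r=-r$ if $\tau=\infty$. Write $U(r)=\sup_{\mathcal X}u_r$.*

Spending $L^r$ directly at $x$ gives variance about $L^{c(x)-r}$. The envelope describes how far this can be lowered by evaluating elsewhere. From the definition,
$$-r\le u_r\le\min\{0,c-r\},\qquad u_r-\epsilon\le u_{r+\epsilon}\le u_r.\tag{3}$$
Hence $r-U(r)$ increases continuously and strictly from $0$ to $\infty$. Define $r^*$ and $s^*$ by
$$r^*=b+U(r^*),\qquad s^*=\sup_{x\in\mathcal X}\Big\{u_b(x)-\frac2d\big(b-c(x)\big)\Big\}.$$

**Theorem 4** *Let Assumptions 1 and 2 hold with $b>1$.*

*(a) Uniformly over all policies, including randomized policies that know $\Lambda$,*
$$\mathbb E R_\Lambda\ge L^{r^*-o(1)},\qquad \mathbb Es_\Lambda\ge L^{s^*-o(1)},\qquad \mathbb E\hat s_\Lambda\ge L^{U(b)-o(1)}.$$

*(b) If $\kappa$ is smooth, then policy (1), ETV and VPC respectively achieve*
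$$\mathbb E R_\Lambda\le L^{r^*+o(1)},\qquad \mathbb Es_\Lambda\le L^{s^*+o(1)},\qquad \mathbb E\hat s_\Lambda\le L^{U(b)+o(1)}.$$

*The statements about $\hat s_\Lambda$ hold for every $b>0$.*

By (3), $b/2\le r^*\le(b+1)/2$. The two ends correspond to $\sqrt{\Lambda\lambda_{\min}}$ and $\sqrt{\Lambda\lambda_{\max}}$.

**Corollary 5**

*(i) If $\tau=\infty$ and $b>1$, then $r^*=b/2$ and $s^*=-b-\frac2d(b-1)$.*

*(ii) If $\tau=0$ and $b>1$, then $r^*=(b+1)/2$ and $s^*=-(1+\frac2d)(b-1)$.*

*(iii) If $\tau>0$, then $U(r)<0$ for all $r>0$, and $r^*<(b+1)/2$ whenever $1<b<1-2U(1)$.*

So, for every cost profile, $\sqrt{\Lambda\lambda_{\max}}$ can be improved polynomially for some $b>1$ if and only if the kernel is analytic. An analytic kernel also allows a polynomially accurate recommendation when $b<1$, where the most expensive points cannot be evaluated even once.

For Matérn kernels on a cube, the cumulative exponent in (ii) is attained with high probability. Repeat each GP-UCB query $\lceil L/\lambda(x)\rceil$ times, so that every round costs between $L$ and $2L$, and apply the $\tilde O(\sqrt T)$ bound of Takeno and Iwazaki (2026).

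The improvement requires many cheap evaluations at poor points. It is therefore incompatible with the usual guarantee per step.

**Theorem 6** *Let Assumptions 1 and 2 hold with $b>1$. Suppose a policy satisfies $\mathbb E\sum_{t\le T}\Delta(x_t)\le T^{1/2+o(1)}$ as $T\to\infty$, uniformly in $L$. Then*
$$\mathbb ER_\Lambda\ge L^{(b+1)/2-o(1)},\qquad \mathbb Es_\Lambda\ge L^{-(1+2/d)(b-1)-o(1)}.$$
*For every smooth kernel, CostIDS is such a policy.*

## 6. An Example

The experiment of Paria et al. (2020) has a cost that is exponential in one coordinate, the logarithm of the training length. Normalizing that coordinate gives $\mathcal X=[0,1]^d$ and $c(x)=x_d$. Corollary 5 covers $\tau=0$ and $\tau=\infty$, so let $0<\tau<\infty$.

Let $\omega_l$ be the harmonic measure of the segment $[0,l]$ in the strip $|\operatorname{Im}\zeta|<\tau$. It is given explicitly by (8) below. With $K$ and $E$ the complete elliptic integrals as functions of the modulus, put
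$$\nu(l)=\frac2\pi K(k)\,E\big(\sqrt{1-k^2}\big),\quad k=e^{-\pi l/(2\tau)},\qquad b_0=2\int_0^1\nu(l)\,dl-1.$$

**Proposition 7** *If $b\ge b_0$, then $r^*=(b+1)/2$. If $1<b<b_0$, then*
$$r^*=\int_0^{l_0}\nu(l)\,dl<\frac{b+1}2,\qquad\text{where } l_0\in(0,1)\text{ solves }\int_0^{l_0}\big(1+\omega_l(1)\big)\nu(l)\,dl=b.$$

Short runs therefore improve the cumulative exponent exactly when $b<b_0$. For the kernel $1/(1+|x-x'|^2)$, the threshold is $b_0\approx1.44$.

## 7. Conclusion

For the smooth priors considered here, the polynomial value of cheap evaluations is determined by the envelope (2). It is nil without analyticity and as large as possible for the squared exponential kernel. Randomized IDS realizes this value, while any policy with a $\sqrt T$ guarantee per step forgoes it. Sharp subpolynomial factors, and kernels that are analytic in only some coordinates, remain open.

## Appendix A. Gaussian Processes

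Constants $C$ may depend on all fixed parameters, including an auxiliary $\epsilon>0$. They never depend on $L$, the policy or the data. A quantity is *negligible* if it is $O(L^{-n})$ for every $n$.

**Regularity.** Under Assumption 1, $f$ is almost surely $C^2$, and it is $C^\infty$ if $\kappa$ is smooth. A centered Gaussian vector $g$ in a separable Banach space satisfies (Ledoux and Talagrand, 1991, Section 3.1)
$$\mathbb P(\|g\|>y)\le4\exp\big(-y^2/(8\,\mathbb E\|g\|^2)\big).\tag{4}$$
In particular, $\Delta_{\max}=\max_{\mathcal X}\Delta$ has finite moments of all orders.

**The Hilbert space.** The reproducing kernel Hilbert space $\mathcal H$ on $\mathbb R^d$ has norm $\|h\|_{\mathcal H}^2=(2\pi)^{-2d}\int|\hat h|^2/p$. By Cauchy–Schwarz, each $h\in\mathcal H$ extends holomorphically to $\Omega_\tau$ when $\tau>0$, with
$$|h(z)|^2\le\|h\|_{\mathcal H}^2\int e^{2|\xi||\operatorname{Im}z|}p(\xi)\,d\xi.\tag{5}$$
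The posterior is Gaussian. If $\varphi$ is a point evaluation or a directional derivative, then
$$\operatorname{Var}_t\varphi(f)=\sup\Big\{\varphi(h)^2:\ \|h\|_{\mathcal H}^2+\sigma^{-2}\sum_{i<t}h(x_i)^2\le1\Big\}.\tag{6}$$

Fix a real Schwartz function $\chi$ with $\chi(0)=1$, $|\chi|\le1$ and compactly supported Fourier transform. For any polynomial $P$, the function $P(x)\chi(\delta x)$ lies in $\mathcal H$ and tends to $P$ in $C^2(\mathcal X)$ as $\delta\to0$. The support of a centered Gaussian measure is the closure of its Cameron–Martin space (Bogachev, 1998). So every $C^2(\mathcal X)$ neighborhood of a polynomial has positive prior probability.

**Information gain.** Let $\gamma_T$ be the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over Gram matrices $\mathbf K$ of at most $T$ points. For smooth $\kappa$ and every query sequence,
$$\sum_{t\le T}\sigma_t^2(x_t)\le C\gamma_T\le T^{o(1)}.\tag{7}$$
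The first inequality is from Srinivas et al. (2010). For the second we use a projection argument as in Vakili et al. (2021). The map $x\mapsto\kappa(\cdot,x)\in\mathcal H$ is $C^\infty$. Its Taylor coefficients of order below $k$ on a grid of mesh $1/n$ span a subspace of dimension $O(n^d)$, within distance $O(n^{-k})$ of every $\kappa(\cdot,x)$. Hence $\mathbf K$ is the sum of two positive semidefinite matrices, one of rank $O(n^d)$ and one of trace $O(Tn^{-2k})$. This gives $\gamma_T=O(n^d\log T+Tn^{-2k})$. Take $n=\lceil T^{1/(2k)}\rceil$ with $k$ large.

## Appendix B. Deferred Proofs

### B.1 Proposition 1

Let $q(dx)=\lambda(x)\pi(dx)/\pi(\lambda)$ and $g=\sigma_t^2/\lambda>0$. The ratio (1) equals $q(\Delta_t)^2/q(g)$, and a minimizer $q$ exists by compactness. Put $a=q(\Delta_t)$, $m=\Delta_t(\hat x_t)=\min\Delta_t$ and $D=\max\Delta_t$. If $m=0$, then $a=0$ and we are done.

Otherwise, mix $q$ with weight $y$ on $\hat x_t$. The ratio becomes at most $((1-y)a+ym)^2/((1-y)q(g))$, with equality at $y=0$. The logarithmic derivative of this bound at $0$ is $2m/a-1$. It must be nonnegative, so $a\le2m$.

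Next, put weight $m/D$ on a maximizer of $g$ and the rest on $\hat x_t$. This has ratio at most $4mD/G_t\le4aD/G_t$, so $a\le4Dq(g)/G_t$. Multiply both bounds by $\pi_t(\lambda)$. ∎

### B.2 Corollary 5 and Proposition 7

The harmonic measure $\omega_l$ is continuous and superharmonic on the strip $|\operatorname{Im}\zeta|<\tau$. It is harmonic off $[0,l]$, equals 1 on $[0,l]$, and vanishes on the boundary and at infinity. Put $\theta_l=e^{\pi l/\tau}$. Map the upper half of the strip to a half-plane by $e^{\pi\zeta/\tau}$, and then to a rectangle by Schwarz–Christoffel. There $\omega_l$ is affine, so for real $x\ge l$,
$$\omega_l(x)=\frac{I(\theta_l,\theta_x)}{I(\theta_l,\theta_l)},\qquad I(\theta,w)=\int_w^\infty\frac{dt}{\sqrt{t(t-1)(t-\theta)}}.\tag{8}$$
This is positive. It tends to 1 as $\tau\to\infty$, because the denominator diverges while its difference from the numerator stays bounded.

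**Proof (Corollary 5).** Parts (i) and (ii) follow by substitution. For (iii), $U(r)<0$ is clear if $\tau=\infty$, so let $\tau$ be finite. Let $c(x_0)=0$ and $0<\epsilon<r$. Choose $\delta\in(0,1)$ with $c\le\epsilon$ on $(1-\delta)x_0+\delta\mathcal X$.

Take $v$ admissible in (2) and $x\in\mathcal X$. The function $v(x_0+\zeta(x-x_0))$ is subharmonic and nonpositive on the strip of half-width $\tau/\operatorname{diam}\mathcal X$, and at most $\epsilon-r$ on $[0,\delta]$. By the maximum principle,
$$U(r)\le-(r-\epsilon)\,\omega_\delta(1)<0,\tag{9}$$
with $\omega_\delta$ taken in that strip.

Finally, if $1<b<1-2U(1)$, then $r=(b+1)/2$ satisfies $r-U(r)\ge r-U(1)>b$. So $r^*<r$. ∎

Inequalities (3) and (9) also show that the envelope (2) tends uniformly to $-r$ as $\tau\to\infty$.

**Proof (Proposition 7).** We first show that
$$\int_0^x(1-\omega_l(x))\,\nu(l)\,dl=x.\tag{10}$$
Write $\theta=\theta_l=k^{-2}$. The substitutions $t=\theta/\sin^2\phi$ and $y=\theta-(\theta-1)\sin^2\phi$ give
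$$I(\theta,\theta)=2kK(k),\qquad J(\theta):=\int_1^\theta\frac{dy}{y^{3/2}\sqrt{(y-1)(\theta-y)}}=2kE\big(\sqrt{1-k^2}\big).$$
Thus $\nu(l)\,dl=\frac{\tau}{2\pi^2}I(\theta,\theta)J(\theta)\,d\theta$, and the left side of (10) is
$$\frac\tau{2\pi^2}\iiint_{1<y<\theta<t<\theta_x}\frac{dy\,d\theta\,dt}{y^{3/2}\sqrt{y-1}\,\sqrt{(\theta-y)(t-\theta)}\,\sqrt{t(t-1)}}.$$
Integration in $\theta$ gives $\pi$, and integration in $y$ gives $2\sqrt{1-1/t}$. What remains is $\frac\tau\pi\int_1^{\theta_x}dt/t=x$.

Now fix $l_0\in(0,1]$, and let $r=\int_0^{l_0}\nu$ and $v=-\int_0^{l_0}\omega_l\,\nu(l)\,dl$. The function $v$ is continuous, subharmonic and nonpositive. By (10), $v(x)\le x-r$ on $[0,1]$, with equality exactly on $[0,l_0]$. So $v(z_d)$ is admissible in (2).

Also, $v$ is harmonic off $[0,l_0]$ and vanishes on the boundary and at infinity. The maximum principle in $z_d$ shows that it dominates every admissible function on $\mathcal X$. Since $v$ increases on $[0,1]$, we get $U(r)=v(1)$ and
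$$r-U(r)=\int_0^{l_0}(1+\omega_l(1))\,\nu(l)\,dl.$$
For $l_0<1$ we have $U(r)<1-r$, which gives the claim for $b<b_0$. For $l_0=1$ the integral equals $b_0$ and $U(r)=1-r$. By (3), this last equality persists for all larger $r$. ∎

### B.3 Three lemmas

The first lemma shows that the accuracy described by the envelope is achieved. Here $\|g\|_{C^2(W)}$ is the supremum over $W$ of $|g|$, $|\nabla g|$ and $\|\nabla^2g\|$.

**Lemma 8** *Let $\kappa$ be smooth and $r,\epsilon>0$. There is a finite cover of $\mathcal X$ by boxes $W\subset\mathcal X$ with points $x_W\in W$, independent of $L$, such that $c\le c(x_W)+\epsilon$ on $W$ and the following holds. Put $\eta_W^2=L^{u_r(x_W)+\epsilon}$. Whenever $G_t\le L^{-r}$, the event*
$$\mathcal G_t=\{\|f-\mu_t\|_{C^2(W)}\le\eta_W\text{ for all }W\}$$
*fails with negligible posterior probability, uniformly in $t$ and the data.*

**Proof.** Choose $\delta\in(0,1)$ so that $c$ varies by at most $\epsilon/4$ over distances up to $\delta\operatorname{diam}\mathcal X$. The box $W=(1-\delta)x_0+\delta\mathcal X$ is a relative neighborhood of $x_W=x_0$ in $\mathcal X$. Finitely many such boxes cover $\mathcal X$. We claim that for large $L$,
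$$\sup_W\sigma_t^2\le L^{u_r(x_0)+\epsilon/2}.\tag{11}$$
Every $h$ that is feasible in (6) satisfies $\|h\|_{\mathcal H}\le1$ and $h^2\le\sigma_t^2\le\min\{1,L^{c-r}\}$ on $\mathcal X$. This proves (11) for $\tau=0$.

For $0<\tau<\infty$, take $a\in\mathcal X$ and set $T_a(z)=(1-\delta)z+\delta a$. By (5), $|h\circ T_a|\le C$ on $\Omega_\tau$. So for large $L$ the function
$$v=\max\{\log_L|h\circ T_a|^2-\epsilon/4,\ -r\}$$
is admissible in (2). Hence $h(T_ax_0)^2\le L^{u_r(x_0)+\epsilon/4}$. As $a$ varies, $T_ax_0$ covers $W$, and (6) gives (11). For $\tau=\infty$, use the same argument on a finite tube whose envelope is at most $-r+\epsilon/4$.

Let $g=f-\mu_t$ and $\vartheta=1-(d+3)/k$, for a large integer $k$. Sobolev embedding and interpolation give
$$\|g\|_{C^2(W)}\le C\|g\|_{L^2(W)}^{\vartheta}\|g\|_{H^k(W)}^{1-\vartheta}.$$
Posterior variances are at most prior variances, so $\mathbb E_t\|g\|_{H^k(W)}^2\le C$. By Hölder's inequality and (11),
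$$\mathbb E_t\|g\|^2_{C^2(W)}\le CL^{\vartheta(u_r(x_0)+\epsilon/2)}\le CL^{u_r(x_0)+3\epsilon/4}$$
when $k$ is large enough. Apply (4). ∎

The second lemma supplies the perturbations that a policy cannot detect.

**Lemma 9** *Let $x_0\in\mathcal X$ and $r,\epsilon>0$. There is an open ball $B\subset\mathcal X$, independent of $L$, on which $c\ge c(x_0)-\epsilon$, with the following property. For large $L$, every $a\in B$ and every unit vector $e$, some $h\in\mathcal H$ satisfies*
$$\|h\|_{\mathcal H}\le1,\qquad h(x)^2\le L^{-r}\lambda(x)|x-a|^2\ \text{ on }\mathcal X,\qquad(\partial_eh(a))^2\ge L^{u_r(x_0)-\epsilon}.$$

**Proof.** For $\tau=\infty$, take $h(x)=L^{-(r+\epsilon)/2}\,e\cdot(x-a)\,\chi(x-a)$.

Otherwise let $\epsilon'=\epsilon/5$. We first find $\tau'>\tau$ and a psh function $w$ on $\Omega_{\tau'}$ with
$$w\le-2\epsilon',\qquad w\le c-r-2\epsilon'\text{ on }\mathcal X,\qquad w(x_0)>u_r(x_0)-\epsilon.$$

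- If $\tau>0$, take an admissible $v$ with $v(x_0)>u_r(x_0)-\epsilon'$. Set $w(z)=v(x_0+(1-\delta)(z-x_0))-3\epsilon'$ and $\tau'=\tau/(1-\delta)$, with $\delta$ small.
- If $\tau=0$, set $w(z)=u_r(x_0)-3\epsilon'-D\operatorname{Re}\sum_j(z_j-x_{0j})^2$. Choose $D>0$ so that $c(x)\ge c(x_0)-\epsilon'-D|x-x_0|^2$ on $\mathcal X$, and let $\tau'=\sqrt{\epsilon'/D}$.

Let $B$ be a ball near $x_0$ on which $w>u_r(x_0)-\epsilon$ and $c\ge c(x_0)-\epsilon$.

We use the one-point form of the theorem of Ohsawa and Takegoshi (1987). For a bounded pseudoconvex domain, a psh function $\phi$ on it and a point $a$ in it, there is a holomorphic $H$ with $H(a)=e^{\phi(a)/2}$ and $\int|H|^2e^{-\phi}\le C$. The constant depends only on the domain.

The map $z\mapsto((z_j+2i\tau')^{-1})_j$ takes the convex set $\Omega_{\tau'}$ biholomorphically onto such a domain. With $\phi=w\log L$, we obtain a holomorphic $H$ on $\Omega_{\tau'}$ satisfying
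$$H(a)=L^{w(a)/2},\qquad\int_{\Omega_{\tau'}}|H|^2L^{-w}\prod_j|z_j+2i\tau'|^{-4}\le C.$$
Fix $\tau''\in(\tau,\tau')$. Apply the sub-mean-value inequality to $|H|^2$ on balls of a fixed small radius. Since $w$ is uniformly continuous near $\mathcal X$, this gives
$$|H(z)|^2\le C(1+|z|)^{4d}L^{-2\epsilon'}\ \text{ for }|\operatorname{Im}z|\le\tau'',\qquad|H|^2\le CL^{c-r-\epsilon'}\ \text{ on }\mathcal X.$$
Let $h$ be the real part, on $\mathbb R^d$, of
$$F(z)=e\cdot(z-a)\,\exp\Big(-\sum_j(z_j-a_j)^2\Big)H(z).$$
Then $\partial_eh(a)=L^{w(a)/2}$, and the bound on $\mathcal X$ holds for large $L$. Shifting the Fourier integral of $F$ to $\operatorname{Im}z=-\tau''\xi/|\xi|$ gives $|\hat h(\xi)|\le CL^{-\epsilon'}e^{-\tau''|\xi|}$. Assumption 1 gives $1/p(\xi)\le Ce^{(\tau+\tau'')|\xi|}$. Therefore $\|h\|_{\mathcal H}^2\le CL^{-2\epsilon'}\le1$. ∎

The third lemma turns a gradient error $\eta$ into expected regret $O(\eta^2)$. It needs no condition on the curvature at the maximum or on competing maxima.

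**Lemma 10** *There are random variables $Q(\eta)\ge0$, depending only on $f$ and $\eta>0$, with $\mathbb EQ(\eta)\le C\eta^2$ and the following property. If $S\subset\mathcal X$ and $\sup_S\Delta\le\eta\sup_{x\in S}|x-x^*|$, then $\sup_S\Delta\le Q(\eta)$.*

**Proof.** Let $\psi_j(x)=2\sqrt d\,x_j\chi(\delta x)\in\mathcal H$. For small $\delta$, we have $\max_j|\psi_j(x)-\psi_j(x')|\ge|x-x'|$ on $\mathcal X$. With $M(g)=\max_{\mathcal X}g$, define
$$Q(\eta)=\sum_{j=1}^d\big[M(f+2\eta\psi_j)+M(f-2\eta\psi_j)-2M(f)\big].$$
Each term is nonnegative by convexity. Given $x$, choose $j$ with $|\psi_j(x)-\psi_j(x^*)|\ge|x-x^*|$. Bounding one perturbed maximum by its value at $x$ and the other by its value at $x^*$ gives
$$Q(\eta)\ge2\eta|x-x^*|-\Delta(x).$$
Taking the supremum over $S$ yields $Q(\eta)\ge\eta\sup_S|x-x^*|\ge\sup_S\Delta$.

By the Cameron–Martin formula,
$$\mathbb EM(f+y\psi_j)=\mathbb E\big[M(f)\exp(yZ_j-y^2\|\psi_j\|_{\mathcal H}^2/2)\big]$$
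for a Gaussian variable $Z_j$. This function of $y$ is smooth, and it is also Lipschitz. So its second difference at $0$ with step $2\eta$ is at most $C\eta^2$. ∎

On the event $\mathcal G_t$ of Lemma 8, $f-\mu_t$ is $\eta$-Lipschitz with $\eta^2=L^{U(r)+\epsilon}$. Since $\hat x_t$ maximizes $\mu_t$, we get $\Delta(\hat x_t)\le\eta|\hat x_t-x^*|$ on that event. Lemma 10 with $S=\{\hat x_t\}$ gives
$$\Delta(\hat x_t)\le Q(\eta)+\Delta_{\max}\mathbf 1_{\mathcal G_t^c}.\tag{12}$$

### B.4 Theorem 4(b)

In each part, $\epsilon>0$ is small and tends to zero after $L\to\infty$.

**Cumulative regret.** Take $r=r^*$. Call step $t$ *active* if $\sum_{i<t}\lambda(x_i)\le\Lambda$, which is known before $x_t$ is drawn. There are at most $\Lambda+1$ active steps, and their total cost is at most $2\Lambda$. Given the past, $x_t$ is independent of $f$. Hence $\mathbb ER_\Lambda\le\mathbb E\sum_{t\text{ active}}\pi_t(\lambda\Delta_t)$.

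If $G_t>L^{-r}$, Proposition 1 gives
$$\pi_t(\lambda\Delta_t)\le4L^r\,\mathbb E_t[\Delta_{\max}\,\sigma_t^2(x_t)].$$
If $G_t\le L^{-r}$, Proposition 1 and (12) give
$$\pi_t(\lambda\Delta_t)\le2\,\mathbb E_t\big[\lambda(x_t)\big(Q(\eta)+\Delta_{\max}\mathbf 1_{\mathcal G_t^c}\big)\big].$$
Sum over the active steps. The terms containing $\mathcal G_t^c$ have negligible total expectation, by Lemma 8 and Cauchy–Schwarz. Using (7) and Lemma 10,
$$\mathbb ER_\Lambda\le CL^r\gamma_{\Lambda+1}+C\Lambda\eta^2+o(1)\le L^{r^*+\epsilon+o(1)}.$$

**Recommendation.** Under VPC, $\sigma_i^2(x_i)=\lambda(x_i)G_i$, and $G_i$ is nonincreasing. At $t=t_\Lambda+1$,
$$\Lambda G_t\le\sum_{i\le t}\lambda(x_i)G_i\le C\gamma_{\Lambda+1}.\tag{13}$$
So Lemma 8 applies with $r=b-\epsilon$. By (12) and (3), $\mathbb E\hat s_\Lambda\le CL^{U(b)+2\epsilon}$. This part did not use $b>1$.

**Simple regret.** Stage $j$ of ETV costs at most $3\Lambda_j$. For large $L$, the last stage with $6\Lambda_j\le\Lambda$ is therefore completed, and it has $\Lambda_j\ge\Lambda/12$. As in (13), its frozen posterior satisfies Lemma 8 with $r=b-\epsilon$. We construct a good set $A^*$ from this posterior and then compare $A$ with it.

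We need two facts about polynomials of bounded degree in $d$ variables.

- The sets on which $n$ such polynomials have prescribed signs in $\{-,0,+\}$ have $O(n^d)$ connected components in total (Pollack and Roy, 1993).
- Suppose a set is defined by a bounded number of sign conditions, and one of its components lies in a ball of radius $D$. Then any two points of that component are joined within it by a path of length at most $CD$ (Yomdin and Comte, 2004, Chapter 4).

*Construction.* Split each $W$ into $\lceil L^{\epsilon/d}\rceil^d$ congruent boxes $W'$. On each, let $P$ be the degree-$k$ Taylor polynomial of $\mu_t$ at the center, where $\epsilon(k-1)/d>b/2+1$. By Jensen's inequality, $\|\mu_t\|_{C^{k+1}}$ has bounded moments of all orders. So it exceeds $L$ with negligible probability. Since $\eta_W\ge L^{-b/2}$, outside an event of negligible probability we have
$$\|f-P\|_{C^2(W')}\le2\eta_W\quad\text{for all }W\text{ and }W'\subset W.\tag{14}$$

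Let $n=n_W=\lceil L^{(b-c(x_W)-3\epsilon)/d}\rceil$, with $3\epsilon<b-1$. For each coordinate $j$, let $a_{j0},\dots,a_{jn}$ divide the $j$th side of $W'$ equally, endpoints included. Consider the polynomials
$$x_j-a_{ji}\quad(0\le i\le n),\qquad\partial_jP-2i\eta_W/n\quad(|i|\le n).$$
Call the components of their sign sets inside $W'$ *cells*. Let $A^*$ contain one point from every cell of every $W'$. By the first fact, its total cost is
$$\Lambda^*\le C\sum_WL^\epsilon\,n_W^d\,L^{c(x_W)+\epsilon}\le CL^{b-\epsilon}.$$

*Regret of $A^*$.* Assume (14), and let $S\subset W'$ be a cell containing $x^*$. If $x_j^*$ is an endpoint of the $j$th side of $W'$, then $x_j$ is constant on $S$.

Otherwise $\partial_jf(x^*)=0$, so $|\partial_jP(x^*)|\le2\eta_W$. Then $\partial_jP$ varies by at most $2\eta_W/n$ on $S$. Since $\operatorname{diam}S\le C/n$, the function $\partial_j(f-P)$ varies by at most $C\eta_W/n$ there. Hence $|\partial_jf|\le C\eta_W/n$ on $S$.

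Each sign set is defined by at most $4d$ of the conditions, because only adjacent levels matter. Integrating along the paths given by the second fact,
$$\sup_S\Delta\le C(\eta_W/n)\sup_{x\in S}|x-x^*|.$$
Lemma 10 now gives $\min_{A^*}\Delta\le\sum_WQ(C\eta_W/n_W)$. The failure of (14) contributes a negligible amount by Cauchy–Schwarz. So by (3),
$$\mathbb E\min_{A^*}\Delta\le C\sum_W\eta_W^2/n_W^2\le CL^{s^*+8\epsilon}.$$

*Comparison.* We use the standard greedy argument (Wolsey, 1982). Put $\Phi(A)=\mathbb E_t\min_A\Delta$. Then
$$\Phi(A)-\Phi(A^*)\le\sum_{x\in A^*}\mathbb E_t(f(x)-\max\nolimits_Af)_+\le\Lambda^*\max_x\frac{\Phi(A)-\Phi(A\cup\{x\})}{\lambda(x)}.$$
Adding the greedy point $x$ thus multiplies $(\Phi(A)-\Phi(A^*))_+$ by at most $e^{-\lambda(x)/\Lambda^*}$. The added points cost at least $\Lambda/12-L\ge L^\epsilon\Lambda^*/C$ in total. So the final excess has negligible expectation, and $\mathbb Es_\Lambda\le CL^{s^*+8\epsilon}$. ∎

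### B.5 Theorem 4(a)

By conditioning on its random seed, we may assume the policy is deterministic. Then $\{t_\Lambda=n\}$ is determined by the first $n$ observations, so (6) also holds at $t=t_\Lambda+1$.

Given an open ball $B\subset\mathcal X$ with center $x_B$, let $\mathcal E$ be the event that $-3I\preceq\nabla^2f\preceq-I$ on $\mathcal X$ and that $x^*$ lies in the concentric ball of half the radius. This event contains a $C^2$ neighborhood of $-|x-x_B|^2$. Its probability is therefore positive, and it does not depend on $L$. On $\mathcal E$,
$$|\nabla f(x)|^2\le9|x-x^*|^2\le18\,\Delta(x)\quad\text{for all }x\in\mathcal X.\tag{15}$$

**Cumulative regret.** Fix $0<r<r^*$. Since $r-U(r)<b$, we can choose $x_0$ and $\epsilon$ with $r-b<u_r(x_0)-\epsilon$. Take $B$ from Lemma 9. With all sums over $t\le t_\Lambda$, put
$$\bar x=\frac{\sum\lambda(x_t)x_t}{\sum\lambda(x_t)},\qquad V=\sum\lambda(x_t)|x_t-\bar x|^2.$$
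For large $L$ we have $\sum\lambda(x_t)\ge\Lambda-L\ge\Lambda/2$. So on $\mathcal E$,
$$2R_\Lambda\ge\sum\lambda(x_t)|x_t-x^*|^2\ge V+\tfrac12\Lambda|\bar x-x^*|^2.\tag{16}$$
Since $r<b$, for large $L$ the event $\mathcal E\cap\{R_\Lambda\le L^r\}$ implies
$$V\le2L^r,\qquad\bar x\in B,\qquad|\partial_1f(\bar x)|^2\le36L^{r-b}.$$
The first two conditions depend only on the data. When they hold, the function of Lemma 9 at $a=\bar x$ satisfies $\sum h(x_t)^2\le2$. By (6), the posterior variance of $\partial_1f(\bar x)$ is then at least $L^{u_r(x_0)-\epsilon}/C$.

Bounding the Gaussian density, the third condition has posterior probability at most $CL^{(r-b-u_r(x_0)+\epsilon)/2}=o(1)$. Hence $\mathbb ER_\Lambda\ge(\mathbb P(\mathcal E)-o(1))L^r$. Let $r\uparrow r^*$.

**Recommendation.** Fix any $x_0$ and $\epsilon$, apply Lemma 9 with $r=b$, and write $u=u_b(x_0)$. The functions of the lemma satisfy $\sum_{t\le t_\Lambda}h(x_t)^2\le(\operatorname{diam}\mathcal X)^2$. So by (6),
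$$\operatorname{Cov}_t\nabla f(a)\succeq C^{-1}L^{u-\epsilon}I\qquad\text{for all }a\in B\text{ and }t\le t_\Lambda+1.\tag{17}$$
Let $y=L^{u-2\epsilon}$, which tends to zero. By (15), on $\mathcal E$ the event $\hat s_\Lambda\le y$ forces $\hat x\in B$ and $|\nabla f(\hat x)|^2\le18y$. By (17), this has probability $o(1)$. Thus $\mathbb E\hat s_\Lambda\ge(\mathbb P(\mathcal E)-o(1))y$.

**Simple regret.** With the same notation, let $y=L^{u-\frac2d(b-c(x_0))-4\epsilon}$. On $\mathcal E$, the event $s_\Lambda\le y$ requires some $t\le t_\Lambda$ with $x_t\in B$ and $|\nabla f(x_t)|^2\le18y$.

The event $\{t\le t_\Lambda,\ x_t\in B\}$ is determined by the first $t-1$ observations. It occurs for at most $L^{b-c(x_0)+\epsilon}$ values of $t$. By (17) and a union bound,
$$\mathbb P(\mathcal E,\ s_\Lambda\le y)\le CL^{b-c(x_0)+\epsilon}\,(yL^{\epsilon-u})^{d/2}=CL^{\epsilon-3\epsilon d/2}=o(1).$$
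So $\mathbb Es_\Lambda\ge(\mathbb P(\mathcal E)-o(1))y$. In the last two parts, $x_0$ and $\epsilon$ were arbitrary, which gives the stated exponents. ∎

### B.6 Theorem 6

Fix a small $\epsilon>0$ and an open ball $B\subset\mathcal X$ on which $c\ge1-\epsilon$. Let $\mathcal E$ be as above, and put $T=\lceil L^{b-1+2\epsilon}\rceil$. Posteriors below are also conditioned on the policy's random seed. By Markov's inequality, the event
$$\mathcal E'=\mathcal E\cap\Big\{\sum_{t\le T}\Delta(x_t)\le T^{1/2+\epsilon}\Big\}$$
has probability $\mathbb P(\mathcal E)-o(1)$. On $\mathcal E'$, (15) gives $\sum_{t\le T}|x_t-x^*|^2\le2T^{1/2+\epsilon}$. So at least $T/2$ of the first $T$ points lie in $B$. Their cost exceeds $\Lambda$, and hence $t_\Lambda<T$.

Suppose also that $R_\Lambda\le\Lambda T^{-1/2-2\epsilon}$. Then (16) gives $|\bar x-x^*|^2\le4T^{-1/2-2\epsilon}$, so
$$\sum_{t\le t_\Lambda}|x_t-\bar x|^2\le12T^{1/2+\epsilon},\qquad|\partial_1f(\bar x)|^2\le36T^{-1/2-2\epsilon}.$$
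The functions $e\cdot(x-a)\chi(x-a)$ have bounded norm in $\mathcal H$. Use them in (6) with $a=\bar x$. The first inequality then forces the posterior variance of $\partial_1f(\bar x)$ to be at least $T^{-1/2-\epsilon}/C$. So the two inequalities hold together with probability $o(1)$, and
$$\mathbb ER_\Lambda\ge(\mathbb P(\mathcal E)-o(1))\,\Lambda T^{-1/2-2\epsilon}.$$

The same functions give $\operatorname{Cov}_t\nabla f(x_t)\succeq I/(CT)$ for $t\le T$. With $y=T^{-1-2/d-\epsilon}$, a union bound gives $\mathbb P(\mathcal E',\,s_\Lambda\le y)\le CT(yT)^{d/2}=o(1)$. Letting $\epsilon\to0$ proves both lower bounds.

Finally, consider CostIDS. The maximizer of the upper confidence bound has $\mathcal R_t=\beta_t$. So the constraint forces $\mathcal U_t-\mu_t(x_t)\le\sqrt{\rho\beta_t}\,\sigma_t(x_t)$, whatever the costs. Proposition 1 of Paria et al. (2020) gives $\mathbb Ef(x^*)\le\mathbb E\,\mathcal U_t+t^{-2}$. By Cauchy–Schwarz and (7),
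$$\mathbb E\sum_{t\le T}\Delta(x_t)\le\frac{\pi^2}6+\sqrt{C\rho\beta_T\gamma_TT}\le T^{1/2+o(1)},$$
uniformly in $L$. ∎
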